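\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\hU}{\widehat{\mathcal{U}}}
\newcommand{\hZ}{\widehat{\mathcal{Z}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\trans}{^{\top}}
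\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Sharp error propagation in the deep backward scheme\\ for high-dimensional nonlinear PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the deep backward scheme DBDP1 of Hur\'e, Pham and Warin for semilinear PDEs. With $N$ time steps, their error estimate contains $\sum_i(N\eps_i^v+\eps_i^z)$, where $\eps_i^v,\eps_i^z$ are network approximation errors for targets produced by the scheme itself. Under the same assumptions, we replace $\eps_i^z$ by $\Delta t_i\,\eps_i^z$, with a constant independent of the dimension. For networks with bounded weights, we then prove a priori estimates in which both terms gain a factor $N$ and the target is the exact time-discrete solution. The price is a remainder of order $N/m$, where $m$ is the width. It follows that the scheme converges in every dimension, for all Lipschitz coefficients and continuous terminal data of linear growth, with a width barely superlinear in $N$. A heat equation on which the exactly trained scheme can be computed shows that the order $N/m$ cannot be improved uniformly in the dimension.
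\end{abstract}

\noindent{\bf Key words:} Deep backward dynamic programming, backward stochastic differential equations, a priori error estimates, pruning, lower bounds.

\vspace{2mm}
\noindent{\bf MSC Classification:} 60H35, 65C30, 65M12, 65M15.

\section{Introduction}

We consider the numerical approximation of the semilinear parabolic equation
\begin{equation}\label{PDE}
\partial_tu+\Lc u+f(\cdot,\cdot,u,\sigma\trans D_xu)=0\ \text{ on }[0,T)\times\R^d,\qquad u(T,\cdot)=g,
\end{equation}
when $d$ may be large. Here $\Lc u=\frac12\Tr(\sigma\sigma\trans D_x^2u)+\mu\cdot D_xu$ generates the diffusion
\[
d\Xc_t=\mu(t,\Xc_t)\,dt+\sigma(t,\Xc_t)\,dW_t,\qquad \Xc_0=x_0,
\]
and $W$ is a $d$-dimensional Brownian motion with augmented filtration $(\Fc_t)$.

Hur\'e, Pham and Warin \cite{HPW} solve the associated backward stochastic differential equation (BSDE) on a grid $\pi$ with $N$ steps, by training two neural networks at each date, backward in time. Their main result \cite[Theorem 4.1]{HPW} bounds the squared error of this scheme, called DBDP1, by a constant times
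\begin{equation}\label{old}
\text{(time discretization error)}+\sum_{i=0}^{N-1}\big(N\eps_i^v+\eps_i^z\big).
\end{equation}
The quantities $\eps_i^v,\eps_i^z$ measure how well networks approximate the two regression targets at date $t_i$. These targets depend on the network trained at $t_{i+1}$. Hence \eqref{old} does not by itself give an error bound when one only knows that the solution is close to a network. Moreover, the constant produced by the proof is exponential in $d$.

The propagation of approximation errors has been studied for several families of schemes.
\begin{itemize}
\item For regression on linear spaces, applied to the time discretization of \cite{BT,Zha}, Gobet, Lemor and Warin \cite{GLW} obtain the weights $(1,\Delta t_i)$ in place of the weights $(N,1)$ in \eqref{old}. Their errors refer to the exact discrete solution. The proof rests on Pythagoras' theorem, as does that of \cite{PS} for quantization, and does not apply to a nonconvex set of networks. Multistep regression reduces the accumulation further \cite{GT,BM}.
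\item For the deep BSDE method \cite{EHJ}, which solves one global optimization problem, error estimates are proved in \cite{HL}.
\item Germain, Pham and Warin \cite{GPW} reach the weights $(1,\Delta t_i)$ with networks by changing the algorithm to a multistep one. Their targets still depend on the trained networks. They also obtain a rate for DBDP with GroupSort networks, from an approximation theorem that uses a width of order $(2\sqrt d/\epsilon)^{d^2-1}$ for accuracy $\epsilon$.
\item Later work on one-step schemes covers Runge--Kutta methods \cite{CCF}, the generalization error \cite{OXW}, and separate regressions for the value and the gradient \cite{HJL,WW}. The recent estimate \cite[Theorem 3.1]{HJL} still has the weights $(N,1)$.
\end{itemize}

We keep the loss functions and the recursion of DBDP1, and prove the following.
\begin{itemize}
\item[(1)] For arbitrary network classes, the sum in \eqref{old} can be replaced by $(\sum_i\sqrt{\eps_i^v})^2+\sum_i\Delta t_i\eps_i^z$, with a constant independent of $d$ (Theorem \ref{th:post}).
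\item[(2)] For networks of width $m$ with bounded weights, DBDP1 satisfies the estimate known for linear regression: the weights are $(1,\Delta t_i)$ and the target is the exact discrete solution. Nonconvexity costs a remainder of order $N/m$ (Theorems \ref{th:deep} and \ref{th:sum}).
\item[(3)] If $m/N\to\infty$ and the weight bound grows slowly enough, the scheme converges. This holds in any dimension, with no smoothness or ellipticity assumption (Theorem \ref{th:conv}).
\item[(4)] The order $N/m$ is attained by exactly trained networks of any depth (Theorem \ref{th:low}). The same example shows that the factor $N$ in front of $\eps_i^v$ in \eqref{old} is necessary, so the change of target in (2) is essential.
\end{itemize}
To our knowledge, these estimates are new. The idea behind (2) is that a wide network has neurons of small influence, which can be replaced by a narrow network. A minimizer of the loss therefore almost satisfies the variational inequality of a projection onto a convex set, and this restores Pythagoras' argument. Training errors enter our bounds through explicit tolerances. We do not estimate these tolerances for stochastic gradient descent.

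Section \ref{secNN} introduces the networks and the replacement argument. Section \ref{secalgo} recalls the scheme. The upper bounds are proved in Section \ref{secconv} and the lower bound in Section \ref{secex}.

\section{Neural networks as almost convex classes}\label{secNN}

Fix $L\ge2$ and $\gamma\ge1$. A \emph{fully connected network} of width $m$ is a map
\[
A_L\circ\varrho\circ A_{L-1}\circ\dots\circ\varrho\circ A_1,\qquad A_\ell(x)=\mathcal W_\ell x+\beta_\ell,
\]
on $\R^d$, with $m$ neurons in each of its $L-1$ hidden layers. We write $\NN_m^\gamma$ for the real-valued networks in which every row of every $\mathcal W_\ell$ has $\ell^1$-norm at most $\gamma$. The biases are free. This is the constrained class of \cite[Section 2]{HPW}, with the maximal row sum as matrix norm. For these networks we make the following assumption, which holds for $\tanh$ and the sigmoid.

\vspace{2mm}
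\noindent{\bf (H$\varrho$)} $\varrho$ is $C^3$ and strictly increasing, $|\varrho|,|\varrho'|,|\varrho''|\le1$, and $\varrho'''$ is bounded.
\vspace{2mm}

Let $\chi=\varrho\circ\dots\circ\varrho$, with $L-1$ factors. Taking identity matrices in the inner layers shows that
\begin{equation}\label{ridge}
x\longmapsto\sum_{j=1}^kc_j\,\chi(w_j\cdot x+b_j)
\end{equation}
is a network of width $k$. The function $\chi$ is nonconstant and bounded, with bounded derivatives up to order three. Thus \cite[Theorem 4]{Hor} gives the following.

\vspace{2mm}
\noindent{\bf Universal approximation theorem.} For any finite measure $\lambda$ on a Euclidean space, every $C_c^\infty$ function can be approximated in $L^2(\lambda)$, simultaneously with its derivatives of order at most two, by functions of the form \eqref{ridge}.
\vspace{2mm}

We also use a second architecture. Let $\mathcal G$ be any nonempty set of Borel functions $\R^d\to[-1,1]$, called blocks. The \emph{sums of blocks} of width $m$ are
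\[
\Sc_m^\gamma=\Big\{\beta+\sum_{j=1}^mc_j\psi_j:\ \beta\in\R,\ \psi_j\in\mathcal G,\ \sum_j|c_j|\le\gamma\Big\},\qquad \Sc_\infty^\gamma=\bigcup_m\Sc_m^\gamma .
\]
The blocks $\varrho(w\cdot x+b)$ give the networks with one hidden layer and free inner weights. The blocks may also be deep ReLU networks with unconstrained parameters and clipped output.

\begin{Definition}
Let $\Nc$ be a class of real functions on $\R^d$ and $\tau\in(0,1]$. A bounded Borel function $\phi$ is \emph{$(\tau,\alpha,\nu)$-insertable} in $\Nc$ if, for every $\Uc\in\Nc$, there is a random element $\widetilde\Uc$ of $\Nc$, taking finitely many values, such that $\Xi=\widetilde\Uc-(1-\tau)\Uc-\tau\phi$ satisfies
\[
|\E'\Xi(x)|\le\alpha,\qquad \E'|\Xi(x)|^2\le\nu,\qquad x\in\R^d.
\]
Here $\E'$ is the expectation over this auxiliary randomness.
\end{Definition}

\begin{Lemma}\label{lem:ins}
\begin{itemize}
\item[(i)] Under {\bf (H$\varrho$)}, if $k\le m$, every $\phi\in\NN_k^\gamma$ is $(\tau,\alpha,\alpha^2)$-insertable in $\NN_m^\gamma$, with $\alpha=L\gamma^Lk/m$.
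\item[(ii)] If $4k\le m$, every $\phi\in\Sc_k^\gamma$ is $(\tau,0,16\gamma^2k/m^2)$-insertable in $\Sc_m^\gamma$.
\item[(iii)] If $1/m\le\tau\le1/4$, every $\phi\in\Sc_\infty^\gamma$ is $(\tau,0,18\gamma^2\tau/m)$-insertable in $\Sc_m^\gamma$.
\end{itemize}
\end{Lemma}

\begin{Remark}
Freeing neurons to make room for another network is a known device in the study of loss landscapes \cite{FB,Kud}. The random merging in (ii) is the pivotal rule of \cite{DT}. Part (iii) uses Maurey's sampling argument, see \cite{Bar}. Comparisons between networks and their convex hull for arbitrary targets go back to \cite{LBW}.
\end{Remark}

\begin{proof}[Proof of Lemma \ref{lem:ins}]
(i) Let $\Uc\in\NN_m^\gamma$. For $1\le\ell\le L-1$, define the row vector $\omega^\ell=|\mathcal W_L|\cdots|\mathcal W_{\ell+1}|$, with absolute values taken entrywise. Its entries sum to at most $\gamma^{L-\ell}$. Since $\varrho$ is $1$-Lipschitz, changing the output of layer $\ell$ from $a$ to $a'$ changes the value of the network by at most $\sum_j\omega_j^\ell|a_j-a_j'|$.

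Let $I_\ell$ index $k$ smallest entries of $\omega^\ell$. For $\ell=1,\dots,L-1$, in this order, set the columns $I_\ell$ of $\mathcal W_{\ell+1}$ to zero. Each operation changes the network by at most $\sum_{j\in I_\ell}\omega_j^\ell\le\gamma^Lk/m$. The resulting network $\Uc'$ satisfies $|\Uc'-\Uc|\le\alpha$ and does not use the neurons in $I_1,\dots,I_{L-1}$.

Overwrite the incoming weights and biases of these neurons so that they compute the hidden layers of $\phi$. Then choose the last layer to output $\widetilde\Uc=(1-\tau)\Uc'+\tau\phi$. All rows have norm at most $\gamma$, and $|\Xi|\le\alpha$.

(ii) Let $\Uc=\beta+\sum_jc_j\psi_j$. Its $2k$ coefficients of smallest modulus satisfy $|c_j|\le2\gamma/m$. Group them in $k$ pairs. For a pair $(j,j')$ with $s=|c_j|+|c_{j'}|>0$, replace $c_j\psi_j+c_{j'}\psi_{j'}$ by $s\,\mathrm{sgn}(c_j)\psi_j$ with probability $|c_j|/s$, and by $s\,\mathrm{sgn}(c_{j'})\psi_{j'}$ otherwise. Do this independently for each pair, and discard pairs with $s=0$. We obtain $\Uc'\in\Sc_{m-k}^\gamma$ with mean $\Uc$ and pointwise variance at most $k(4\gamma/m)^2$. Take $\widetilde\Uc=(1-\tau)\Uc'+\tau\phi$.

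(iii) Let $k=\lfloor\tau m\rfloor\ge\tau m/2$. Draw $k$ signed blocks of $\phi$ independently, with probabilities proportional to the moduli of their coefficients. Multiply their average by the sum of these moduli and add the bias of $\phi$. This gives $\phi'\in\Sc_k^\gamma$ with mean $\phi$ and variance at most $\gamma^2/k$. Take $\Uc'$ from (ii), independent of $\phi'$, and $\widetilde\Uc=(1-\tau)\Uc'+\tau\phi'$. Then $\E'\Xi=0$ and $\E'|\Xi|^2\le16\gamma^2k/m^2+\tau^2\gamma^2/k\le18\gamma^2\tau/m$.
\end{proof}

\section{The deep backward scheme for semilinear PDEs}\label{secalgo}

Equation \eqref{PDE} is represented, through $Y_t=u(t,\Xc_t)$, by the BSDE
\[
Y_t=g(\Xc_T)+\int_t^Tf(s,\Xc_s,Y_s,Z_s)\,ds-\int_t^TZ_s\cdot dW_s .
\]
Let $\pi=\{0=t_0<\dots<t_N=T\}$ have steps $\Delta t_i$ and mesh $|\pi|$. As in \cite{HPW}, we assume $N|\pi|\le\kappa$ for a fixed $\kappa$. The Euler scheme is
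\[
X_0=x_0,\qquad X_{i+1}=X_i+\mu(t_i,X_i)\Delta t_i+\sigma(t_i,X_i)\Delta W_i,\qquad \Delta W_i=W_{t_{i+1}}-W_{t_i}.
\]
We write $\E_i=\E[\,\cdot\,|\Fc_{t_i}]$ and $f_i(y,z)=f(t_i,X_i,y,z)$. The norm and inner product of $L^2(\mathbb P)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and matrices carry the Frobenius norm. Sums and maxima over $i$ run from $0$ to $N-1$.

Let $\Nc^u$ and $\Nc^z$ be nonempty classes of Borel functions with values in $\R$ and $\R^d$, square integrable under the law of each $X_i$. The scheme DBDP1 reads as follows.
\begin{itemize}
\item Set $\hU_N=g$.
\item For $i=N-1,\dots,0$, obtain $(\hU_i,\hZ_i)\in\Nc^u\times\Nc^z$ by minimizing
\[
J_i(\Uc,\Zc)=\big\|\hU_{i+1}(X_{i+1})-\Uc(X_i)+f_i(\Uc(X_i),\Zc(X_i))\Delta t_i-\Zc(X_i)\cdot\Delta W_i\big\|^2 .
\]
\end{itemize}
The two networks have separate parameters, as in \cite[Theorem 4.1]{HPW}. We only ask for approximate optimality in each network separately: for some tolerances $\delta_i\ge0$,
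\begin{equation}\label{tol}
J_i(\hU_i,\hZ_i)\le\min\big\{J_i(\Uc,\hZ_i),\,J_i(\hU_i,\Zc)\big\}+\delta_i,\qquad \Uc\in\Nc^u,\ \Zc\in\Nc^z .
\end{equation}
The global minimizers considered in \cite{HPW} satisfy \eqref{tol} with $\delta_i=0$. If the networks are trained on samples, our estimates hold for each outcome of the training, and $\delta_i$ collects the sampling and optimization errors.

\section{Convergence analysis}\label{secconv}

We work under the standing assumptions of \cite{HPW}.

\vspace{2mm}
\noindent{\bf (H1)} The functions $\mu,\sigma$ are Lipschitz in $x$ and $\frac12$-H\"older in $t$, the function $g$ is Borel with linear growth, and
\[
|f(t,x,y,z)-f(t',x',y',z')|\le K\big(|t-t'|^{1/2}+|x-x'|+|y-y'|+|z-z'|\big).
\]

Throughout, $C$ denotes a constant that depends \emph{only on $T$, $K$ and $\kappa$}. The phrase ``$|\pi|$ small'' refers to a threshold depending only on these three numbers. In particular $K|\pi|\le1/2$, and $N\ge T/|\pi|$ is large.

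For $\xi\in L^2(\Fc_{t_{i+1}})$, let $\mathsf Z_i\xi=\E_i[\xi\Delta W_i]/\Delta t_i$, and let $\mathsf Y_i\xi$ be the unique solution $V$ of $V=\E_i\xi+f_i(V,\mathsf Z_i\xi)\Delta t_i$. The exact discrete solution is
\[
Y_N^\pi=g(X_N),\qquad Y_i^\pi=\mathsf Y_iY_{i+1}^\pi,\qquad Z_i^\pi=\mathsf Z_iY_{i+1}^\pi .
\]
The squared error of DBDP1 is
\[
\Ec=\max_i\|Y_{t_i}-\hU_i(X_i)\|^2+\sum_i\int_{t_i}^{t_{i+1}}\|Z_t-\hZ_i(X_i)\|^2dt ,
\]
and $\Dc(\pi)$ denotes the same expression with $(Y_i^\pi,Z_i^\pi)$ in place of the networks. By \cite{Zha,BT}, see also \cite[(4.2)]{GPW},
\begin{equation}\label{disc}
\Dc(\pi)\le c\,\big(\|g(\Xc_T)-g(X_N)\|^2+|\pi|+\eps^Z(\pi)\big).
\end{equation}
Here $\eps^Z(\pi)=\sum_i\int_{t_i}^{t_{i+1}}\|Z_t-Z_i^{\rm av}\|^2dt$, with $Z_i^{\rm av}=\frac1{\Delta t_i}\E_i\int_{t_i}^{t_{i+1}}Z_t\,dt$. If $g$ is Lipschitz, then $\Dc(\pi)\le c|\pi|$. In both bounds, $c$ depends only on $d,T,\kappa,x_0$ and on the regularity and growth constants of the data.

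\subsection{Error estimate for arbitrary networks}

The targets at date $t_i$ are $V_i=\mathsf Y_i[\hU_{i+1}(X_{i+1})]$ and $\zeta_i=\mathsf Z_i[\hU_{i+1}(X_{i+1})]$. The errors in \eqref{old} are
\[
\eps_i^v=\inf_{\Uc\in\Nc^u}\|V_i-\Uc(X_i)\|^2,\qquad \eps_i^z=\inf_{\Zc\in\Nc^z}\|\zeta_i-\Zc(X_i)\|^2 .
\]

\begin{Theorem}[Consistency of DBDP1]\label{th:post}
Under {\bf (H1)}, for $|\pi|$ small,
\[
\Ec\le2\Dc(\pi)+C\Big(\sum_i\sqrt{\eps_i^v+\delta_i}\Big)^2+C\sum_i\Delta t_i\,\eps_i^z .
\]
\end{Theorem}

\begin{Remark}
Since $(\sum_i\sqrt{\eps_i^v})^2\le N\sum_i\eps_i^v$, this implies \cite[Theorem 4.1]{HPW} and divides its last term by $N$. The weight $\Delta t_i$ is optimal. Indeed, if $f=0$ and the values are fitted exactly, then $\zeta_i=Z_i^\pi$ and $\sum_i\Delta t_i\eps_i^z\le2\Ec+2\Dc(\pi)$.
\end{Remark}

In the proofs we write $h=\Delta t_i$, and functions used at date $t_i$ are evaluated at $X_i$. The first lemma is classical. Bessel's inequality keeps $d$ out of its constant, as in \cite{HL,WW}.

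\begin{Lemma}\label{lem:stab}
For $\xi,\xi'\in L^2(\Fc_{t_{i+1}})$ and $|\pi|$ small,
\[
\|\mathsf Y_i\xi-\mathsf Y_i\xi'\|^2+\tfrac h2\|\mathsf Z_i\xi-\mathsf Z_i\xi'\|^2\le(1+Ch)\|\xi-\xi'\|^2 .
\]
\end{Lemma}

\begin{proof}
Let $a=\|\E_i(\xi-\xi')\|$ and $b=\|\mathsf Z_i(\xi-\xi')\|$. The constant $1$ and the components of $\Delta W_i/\sqrt h$ are conditionally orthonormal, so $a^2+hb^2\le\|\xi-\xi'\|^2$. Moreover,
\[
(1-Kh)^2\|\mathsf Y_i\xi-\mathsf Y_i\xi'\|^2\le(a+Khb)^2\le(1+2K^2h)\big(a^2+\tfrac h2b^2\big).
\]
The two inequalities give the claim.
\end{proof}

Define the residual
\begin{equation}\label{res}
R_i(\Uc,\Zc)=\E_i[\hU_{i+1}(X_{i+1})]-\Uc+hf_i(\Uc,\Zc)=V_i-\Uc+h\big(f_i(\Uc,\Zc)-f_i(V_i,\zeta_i)\big).
\end{equation}
The same conditional orthogonality gives
\begin{equation}\label{split}
J_i(\Uc,\Zc)=\|R_i(\Uc,\Zc)\|^2+h\|\zeta_i-\Zc\|^2+\text{a term independent of }(\Uc,\Zc).
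\end{equation}
Set $R_i=R_i(\hU_i,\hZ_i)$ and
\[
r_i=\|R_i\|,\qquad p_i=\|V_i-\hU_i\|,\qquad q_i=\|\zeta_i-\hZ_i\| .
\]
The gain on $\eps_i^z$ comes from varying one network at a time.

\begin{Lemma}\label{lem:dec}
For $|\pi|$ small,
\begin{align}
p_i^2+q_i^2&\le C\big(r_i^2+\eps_i^z+\delta_i/h\big),\label{pq}\\
p_i+r_i&\le C\big(\sqrt{\eps_i^v}+h\sqrt{\eps_i^z}+\sqrt{\delta_i}\big).\label{pr}
\end{align}
\end{Lemma}

\begin{proof}
Let $\Zc\in\Nc^z$ and $q=\|\zeta_i-\Zc\|$. We have $\|R_i(\hU_i,\Zc)\|\le r_i+Kh(q_i+q)$. Hence \eqref{tol} and \eqref{split} give
\[
q_i^2\le2Kr_i(q_i+q)+K^2h(q_i+q)^2+q^2+\delta_i/h .
\]
By Young's inequality, for $h$ small, $q_i^2\le C(r_i^2+q^2+\delta_i/h)$. By \eqref{res}, $p_i\le2r_i+2Khq_i$. Taking the infimum over $\Zc$ proves \eqref{pq}.

For $\Uc\in\Nc^u$, \eqref{tol}, \eqref{res} and \eqref{split} give
\[
r_i\le\|R_i(\Uc,\hZ_i)\|+\sqrt{\delta_i}\le(1+Kh)\|V_i-\Uc\|+Khq_i+\sqrt{\delta_i}.
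\]
By \eqref{pq}, $hq_i\le C(hr_i+h\sqrt{\eps_i^z}+\sqrt{\delta_i})$. Absorbing the term $Chr_i$ proves \eqref{pr} for $r_i$, and then for $p_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:post}]
Let $e_i=\|\hU_i-Y_i^\pi\|$, $a_i=\|V_i-Y_i^\pi\|$, $b_i=\|\zeta_i-Z_i^\pi\|$ and $P=\sum_i(p_i+r_i)$. Then $e_N=0$ and $e_i\le a_i+p_i$. Lemma \ref{lem:stab} gives $a_i^2+\frac h2b_i^2\le(1+Ch)e_{i+1}^2$. Thus $e_i\le(1+Ch)e_{i+1}+p_i$, and all $e_i,a_i$ are at most $CP$. It follows that
\[
e_i^2+\tfrac h2b_i^2\le(1+Ch)e_{i+1}^2+2a_ip_i+p_i^2\le e_{i+1}^2+ChP^2+CPp_i .
\]
Summing gives $\sum_i\Delta t_ib_i^2\le CP^2$. By \eqref{pq}, $\sum_i\Delta t_iq_i^2\le CP^2+C\sum_i(\Delta t_i\eps_i^z+\delta_i)$. Therefore
\[
\Ec\le2\Dc(\pi)+CP^2+C\sum_i(\Delta t_i\eps_i^z+\delta_i).
\]
We conclude with \eqref{pr} and $(\sum_i\Delta t_i\sqrt{\eps_i^z})^2\le T\sum_i\Delta t_i\eps_i^z$.
\end{proof}

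\subsection{A priori estimates for networks with bounded weights}

We now measure approximation on the exact discrete solution:
\[
\eta_i^y(k)=\inf_{\phi}\|Y_i^\pi-\phi(X_i)\|^2,\qquad \eta_i^z=\inf_{\Zc\in\Nc^z}\|Z_i^\pi-\Zc(X_i)\|^2 .
\]
The first infimum is over $\NN_k^\gamma$ or $\Sc_k^\gamma$, according to the architecture. These quantities do not depend on the training. Let also
\[
M=1+\|g(X_N)\|+\max_i\Big(\|X_i-x_0\|+\|\mu(t_i,X_i)\|+\big\||\sigma(t_i,X_i)|^2\big\|\Big).
\]
Under {\bf (H1)}, $M$ is bounded uniformly in $\pi$.

\begin{Theorem}[Fully connected networks]\label{th:deep}
Assume {\bf (H1)}, {\bf (H$\varrho$)}, $\Nc^u=\NN_m^\gamma$ and $0\in\Nc^z$. For $|\pi|$ small and $1\le k\le m/N$,
\[
\Ec\le2\Dc(\pi)+C\sum_i\big(\eta_i^y(k)+\Delta t_i\,\eta_i^z+N\delta_i\big)+CML^2\gamma^{3L}\,\frac{kN}m .
\]
\end{Theorem}

\begin{Theorem}[One hidden layer, and sums of blocks]\label{th:sum}
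Assume {\bf (H1)} and $\Nc^u=\Sc_m^\gamma$. For $|\pi|$ small,
\begin{align}
\Ec&\le2\Dc(\pi)+C\sum_i\big(\eta_i^y(k)+\Delta t_i\,\eta_i^z+N\delta_i\big)+C\gamma^2\frac{kN^2}{m^2},&&1\le k\le m/4,\label{sum1}\\
\Ec&\le2\Dc(\pi)+C\sum_i\big(\eta_i^y(\infty)+\Delta t_i\,\eta_i^z+N\delta_i\big)+C\gamma^2\frac Nm,&&m\ge N.\label{sum2}
\end{align}
\end{Theorem}

\begin{Remark}
Suppose that each $Y_i^\pi$ lies in the $L^2$-closure of $\Sc_\infty^\gamma$, a condition of Barron type \cite{Bar}. By \eqref{sum2}, the value networks then contribute $C\gamma^2N/m$ in every dimension. Using Maurey's bound $\eps_i^v\le\gamma^2/m$ in \eqref{old} would give $\gamma^2N^2/m$, and would require the Barron condition for the unknown targets $V_i$.

Estimate \eqref{sum1} transfers approximation results for arbitrary architectures to the scheme. If a single block achieves $\eta_i^y(1)\le\epsilon^2/N$, then of the order of $\gamma N/\epsilon$ blocks make the contribution of the value networks at most $C\epsilon^2$.
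\end{Remark}

Both theorems follow from a comparison with an arbitrary reference sequence. Given $\bar Y_i\in L^2(\Fc_{t_i})$, $0\le i\le N$, set
\[
\bar Z_i=\mathsf Z_i\bar Y_{i+1},\qquad \rho_i=\bar Y_i-\E_i\bar Y_{i+1}-f_i(\bar Y_i,\bar Z_i)\Delta t_i,\qquad \bar\eta_i=\inf_{\Zc\in\Nc^z}\|\bar Z_i-\Zc(X_i)\|^2 .
\]

\begin{Proposition}\label{prop}
Assume {\bf (H1)}, and let $\phi_0,\dots,\phi_{N-1}$ be $(1/N,\alpha,\nu)$-insertable in $\Nc^u$. For $|\pi|$ small,
\[
\max_i\|\hU_i(X_i)-\bar Y_i\|^2+\sum_i\Delta t_i\|\hZ_i(X_i)-\bar Z_i\|^2\le C\Big(\|g(X_N)-\bar Y_N\|^2+\sum_i\Lambda_i\Big),
\]
where
\[
\Lambda_i=\|\bar Y_i-\phi_i(X_i)\|^2+\Delta t_i\,\bar\eta_i+\frac{\|\rho_i\|^2}{\Delta t_i}+N(\delta_i+\nu+\alpha r_i).
\]
\end{Proposition}

\begin{proof}
Let $e_i=\|\hU_i-\bar Y_i\|$ and $b_i=\|\zeta_i-\bar Z_i\|$.

\vspace{1mm}\noindent\emph{Step 1: an approximate variational inequality.}
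Insert $\phi_i$ in $\hU_i$, and set $D=\widetilde\Uc-\hU_i=\frac1N(\phi_i-\hU_i)+\Xi$. By \eqref{res}, $R_i(\widetilde\Uc,\hZ_i)=R_i-D+hG$ with $|G|\le K|D|$. For each value of $\widetilde\Uc$, \eqref{tol} and \eqref{split} give $r_i^2\le\|R_i-D+hG\|^2+\delta_i$. Hence
\[
2\langle R_i,D\rangle\le2Khr_i\|D\|+(1+Kh)^2\|D\|^2+\delta_i\le K^2h^2r_i^2+C\|D\|^2+\delta_i .
\]
Apply $\E'$ and multiply by $N$. We have $|\langle R_i,\E'\Xi\rangle|\le\alpha r_i$ and $\E'\|\Xi\|^2\le\nu$. Also $NK^2h^2\le K^2\kappa|\pi|\le1/4$. Thus
\begin{equation}\label{VI}
2\langle R_i,\phi_i-\hU_i\rangle\le\tfrac14r_i^2+\tfrac CN\|\phi_i-\hU_i\|^2+CN(\delta_i+\nu+\alpha r_i).
\end{equation}

\noindent\emph{Step 2: Pythagoras' argument.}
Let $w_i=\hU_i+R_i$. Expanding $\|w_i-\bar Y_i\|^2$ gives
\[
e_i^2+r_i^2=\|w_i-\bar Y_i\|^2+2\langle R_i,\bar Y_i-\phi_i\rangle+2\langle R_i,\phi_i-\hU_i\rangle .
\]
The middle term is at most $\frac14r_i^2+4\|\bar Y_i-\phi_i\|^2$. We bound the last one by \eqref{VI}, using $\|\phi_i-\hU_i\|^2\le2e_i^2+2\|\bar Y_i-\phi_i\|^2$. This yields
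\begin{equation}\label{pyth}
\big(1-\tfrac CN\big)e_i^2+\tfrac12r_i^2\le\|w_i-\bar Y_i\|^2+C\Lambda_i .
\end{equation}

\noindent\emph{Step 3: propagation over one time step.}
Let $a_i=\|V_i-\mathsf Y_i\bar Y_{i+1}\|$. By \eqref{res}, $\|w_i-V_i\|\le Kh(p_i+q_i)$. Since $Kh\le1/2$, we also have $\|\bar Y_i-\mathsf Y_i\bar Y_{i+1}\|\le2\|\rho_i\|$. For any $\lambda\ge1$, Young's inequality then gives
\[
\|w_i-\bar Y_i\|^2\le(1+\lambda h)\Big(a_i^2+\frac{4K^2h}\lambda(p_i^2+q_i^2)+\frac{8\|\rho_i\|^2}h\Big).
\]
Now $\eps_i^z\le2b_i^2+2\bar\eta_i$. By \eqref{pq}, we can fix $\lambda$, depending only on $T,K,\kappa$, such that
\[
\frac{4K^2}\lambda(p_i^2+q_i^2)\le\frac14\big(r_i^2+b_i^2+\bar\eta_i+\delta_i/h\big).
\]
Lemma \ref{lem:stab} gives $a_i^2\le(1+Ch)e_{i+1}^2-\frac h2b_i^2$. Therefore
\begin{equation}\label{onestep}
\|w_i-\bar Y_i\|^2\le(1+Ch)e_{i+1}^2-\tfrac h4b_i^2+Chr_i^2+C\Lambda_i .
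\end{equation}

\noindent\emph{Step 4: summation.}
For $|\pi|$ small, \eqref{pyth} and \eqref{onestep} imply
\[
\big(1-\tfrac CN\big)e_i^2+\tfrac14r_i^2+\tfrac h4b_i^2\le(1+Ch)e_{i+1}^2+C\Lambda_i .
\]
Let $B=e_N^2+\sum_i\Lambda_i$. The discrete Gronwall lemma gives $\max_ie_i^2\le CB$. Summing the inequality over $i$ then gives $\sum_i(r_i^2+\Delta t_ib_i^2)\le CB$. By \eqref{pq}, $\sum_i\Delta t_iq_i^2\le CB$ as well. Since $\|\hZ_i-\bar Z_i\|\le q_i+b_i$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sum}]
Take $\bar Y_i=Y_i^\pi$, so that $\rho_i=0$ and $\bar\eta_i=\eta_i^z$. Apply Proposition \ref{prop} with Lemma \ref{lem:ins}(ii) or (iii). Then $\alpha=0$, and $N^2\nu$ equals $16\gamma^2kN^2/m^2$ or $18\gamma^2N/m$. Take the infimum over the $\phi_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:deep}]
We argue in the same way with Lemma \ref{lem:ins}(i), where $\alpha=L\gamma^Lk/m$ and $\nu=\alpha^2$. It suffices to show that
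\begin{equation}\label{rem}
N\sum_i(\nu+\alpha r_i)\le CML^2\gamma^{3L}\frac{kN}m+CN\sum_i\delta_i .
\end{equation}
The residuals are small because $\hU_{i+1}$ is itself a competitor at date $t_i$.

\vspace{1mm}\noindent\emph{Step 1.}
By induction on the layers, the first and second derivatives of a neuron of layer $\ell$ along a unit vector are bounded by $\gamma^\ell$ and $\ell\gamma^{2\ell}$. So for $\Uc\in\NN_m^\gamma$ we have $|D_x\Uc|\le\gamma^L$, and $D_x^2\Uc$ has operator norm at most $L\gamma^{2L}$. Let $i\le N-2$ and $\Uc=\hU_{i+1}$. Taylor's formula at $X_i+\mu(t_i,X_i)h$ and Gaussian integration by parts give
\[
|\E_i\Uc(X_{i+1})-\Uc(X_i)|\le hL\gamma^{2L}\big(|\mu|+|\sigma|^2\big)(t_i,X_i),\qquad |\zeta_i|\le\gamma^L|\sigma(t_i,X_i)| .
\]
Let $\beta$ be the output bias of $\Uc$, so that $|\Uc-\beta|\le\gamma$. Let $s\in\R$ solve $s=hf(t_i,x_0,\beta+s,0)$. Then $\Uc+s\in\NN_m^\gamma$, and $Q=V_i-\Uc(X_i)-s$ satisfies
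\[
|Q|\le|\E_i\Uc(X_{i+1})-\Uc(X_i)|+Kh\big(|X_i-x_0|+|Q|+\gamma+|\zeta_i|\big).
\]
Hence $\sqrt{\eps_i^v}\le ChML\gamma^{2L}$. Since $0\in\Nc^z$, we also have $\sqrt{\eps_i^z}\le\|\zeta_i\|\le M\gamma^L$.

For $i=N-1$, we have $\sqrt h\|\zeta_i\|\le\|g(X_N)\|$. Using as competitor the constant $s$ that solves $s=hf(t_i,x_0,s,0)$, we get in the same way $\sqrt{\eps_i^v}+h\sqrt{\eps_i^z}\le CM$.

\vspace{1mm}\noindent\emph{Step 2.}
By Step 1 and \eqref{pr}, $\sum_ir_i\le CML\gamma^{2L}+C\sum_i\sqrt{\delta_i}$. The left side of \eqref{rem} is thus at most
\[
C\Big((N\alpha)^2+N\alpha\,ML\gamma^{2L}+N\sum_i\delta_i\Big).
\]
Since $kN\le m$, we have $(N\alpha)^2\le L^2\gamma^{2L}kN/m$, and \eqref{rem} follows.
\end{proof}

\begin{Remark}[The continuous solution as target]
Theorems \ref{th:deep} and \ref{th:sum} also hold with $(Y_{t_i},Z_i^{\rm av})$ in the definitions of $\eta_i^y,\eta_i^z$, and with the right side of \eqref{disc} in place of $\Dc(\pi)$. To see this, take $\bar Y_i=Y_{t_i}$ and write $F_t=f(t,\Xc_t,Y_t,Z_t)$. Then
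\[
\bar Z_i=Z_i^{\rm av}-\mathsf Z_i\int_{t_i}^{t_{i+1}}F_t\,dt,\qquad \rho_i=\E_i\int_{t_i}^{t_{i+1}}\big(F_t-f_i(Y_{t_i},\bar Z_i)\big)dt .
\]
Bessel's inequality gives $\sum_i\Delta t_i\|\bar Z_i-Z_i^{\rm av}\|^2\le|\pi|\int_0^T\|F_t\|^2dt$. The Lipschitz property of $f$ then gives $\sum_i\|\rho_i\|^2/\Delta t_i\le c(|\pi|+\eps^Z(\pi))$. When the Euler scheme is exact, $\eta_i^y$ becomes the approximation error of $u(t_i,\cdot)$ itself.
\end{Remark}

\subsection{Convergence with a width barely superlinear in $N$}

In the next result, the grid, the width $m$ and the bound $\gamma$ vary along a sequence. The PDE and the depth are fixed.

\begin{Theorem}[Joint convergence]\label{th:conv}
Assume {\bf (H1)} and {\bf (H$\varrho$)}, with $g$ continuous. Let $\Nc^u=\NN_m^\gamma$, and let $\Nc^z$ contain the $\R^d$-valued networks with the same depth, width and weight bound. If
\[
|\pi|\to0,\qquad \gamma\to\infty,\qquad \gamma^{3L}\frac Nm\to0,\qquad N\sum_i\delta_i\to0,
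\]
then $\Ec\to0$.
\end{Theorem}

\begin{Remark}
The choice $m=\lceil N\log N\rceil$, $\gamma=\log\log N$ thus works for every such equation, in every dimension. No rate of approximation is assumed. In contrast, to deduce convergence from \eqref{old} one must know that $\eps_i^v$ is $o(N^{-2})$ on average.
\end{Remark}

\begin{proof}[Proof of Theorem \ref{th:conv}]
We build one network in $(t,x)$ that almost solves the PDE, and use it as reference. Below, $c$ may depend on all the data.

Let $\mathbb H^2$ be the Hilbert space of square integrable progressive real processes. Let $\mathcal C$ be the space of $C^{1,2}$ functions that have polynomial growth together with their derivatives. Define the linear map
\[
\mathcal A\phi=\big(\phi(T,\Xc_T),\,-(\partial_t+\Lc)\phi(\cdot,\Xc)\big)\in L^2(\Fc_T)\times\mathbb H^2,\qquad\phi\in\mathcal C .
\]

\noindent\emph{Step 1: the pair $(g(\Xc_T),f(\cdot,\Xc,Y,Z))$ lies in the closure of $\mathcal A(\mathcal C)$.}
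By \cite[Theorem 4.1]{EPQ}, $(Y_t,Z_t)$ is a Borel function of $(t,\Xc_t)$, $dt\otimes d\mathbb P$-a.e. By density, it suffices to treat a pair $(G(\Xc_T),F(\cdot,\Xc))$ with $G,F$ smooth and compactly supported.

Mollify $\mu,\sigma$ in $x$ at scale $1/n$. The new coefficients are within $c/n$ of $\mu,\sigma$. Their first and second derivatives in $x$ are bounded by $c$ and $cn$. Let $\Xc^{n,t,x}$ and $\Lc^n$ be the corresponding flow and generator, and set
\[
\phi^n(t,x)=\E\Big[G(\Xc_T^{n,t,x})+\int_t^TF(s,\Xc_s^{n,t,x})\,ds\Big].
\]
Define $\phi^\infty$ likewise from $\mu,\sigma$. Then $\phi^n\in\mathcal C$ and $(\partial_t+\Lc^n)\phi^n=-F$, see \cite[Sections 2.8--2.9]{Kry}.

The first variation of the flow has moments bounded uniformly in $n$. The second variation solves a linear SDE with uniformly bounded coefficients, whose forcing is at most $cn$ times the square of the first variation. Together with the usual stability estimate for SDEs, this gives
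\[
|D_x\phi^n|\le c,\qquad|D_x^2\phi^n|\le cn,\qquad|\phi^n-\phi^\infty|\le c/n .
\]
Hence $\xi_t^n=(\Lc-\Lc^n)\phi^n(t,\Xc_t)$ satisfies $|\xi_t^n|\le c(1+|\Xc_t|)$, and $(\xi^n)$ is bounded in $\mathbb H^2$. By It\^o's formula and the Markov property,
\[
\E\Big[\int_t^T\xi_s^n\,ds\,\Big|\,\Fc_t\Big]=(\phi^\infty-\phi^n)(t,\Xc_t).
\]
So $\E[\vartheta\int_s^t\xi_r^n\,dr]\to0$ for $s<t$ and every bounded $\Fc_s$-measurable $\vartheta$. Simple processes are dense in $\mathbb H^2$, hence $\xi^n\to0$ weakly. Now $\mathcal A\phi^n=(G(\Xc_T),F(\cdot,\Xc)-\xi^n)$, and a closed linear subspace is weakly closed. This proves the claim.

\vspace{1mm}\noindent\emph{Step 2: a reference network.}
Fix $\epsilon>0$. By cutoff and mollification, $\mathcal A(C_c^\infty(\R^{1+d}))$ is dense in $\mathcal A(\mathcal C)$. Apply the universal approximation theorem to the finite measure $(1+|x|^4)\,\mathbb P(\Xc_t\in dx)\,(dt+\mathrm{Dirac}_T(dt))$ on $[0,T]\times\R^d$. With Step 1, we obtain
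\[
\phi(t,x)=\sum_{j=1}^kc_j\,\chi(w_j\cdot x+w_j^0t+b_j)
\]
such that $\mathcal A\phi$ is at squared distance at most $\epsilon$ from $(g(\Xc_T),f(\cdot,\Xc,Y,Z))$.

Let $z^\phi=\sigma\trans D_x\phi$ and $H=(\partial_t+\Lc)\phi+f(\cdot,\cdot,\phi,z^\phi)$. By It\^o's formula,
\[
Y_t-\phi(t,\Xc_t)+\int_t^T\!\big(Z_s-z^\phi(s,\Xc_s)\big)\cdot dW_s
=g(\Xc_T)-\phi(T,\Xc_T)+\int_t^T\!\big(f(s,\Xc_s,Y_s,Z_s)+(\partial_t+\Lc)\phi(s,\Xc_s)\big)ds .
\]
The right side has squared norm at most $C\epsilon$, and the stochastic integral is orthogonal to $L^2(\Fc_t)$. Using also the Lipschitz property of $f$, we get
\begin{equation}\label{ref}
\sup_{t\le T}\|Y_t-\phi(t,\Xc_t)\|^2+\int_0^T\big(\|Z_t-z^\phi(t,\Xc_t)\|^2+\|H(t,\Xc_t)\|^2\big)dt\le C\epsilon .
\end{equation}
Universal approximation also provides an $\R^d$-valued function $\psi$ of the same form as $\phi$ with $\int_0^T\|(z^\phi-\psi)(t,\Xc_t)\|^2dt\le\epsilon$. The time variable only shifts the biases. Thus, far enough along the sequence, $kN\le m$, and $\phi(t,\cdot)\in\NN_k^\gamma$ and $\psi(t,\cdot)\in\Nc^z$ for all $t$.

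\vspace{1mm}\noindent\emph{Step 3: passage to the limit.}
Apply Proposition \ref{prop} with $\phi_i=\phi(t_i,\cdot)$ and $\bar Y_i=\phi(t_i,X_i)$. The first term of $\Lambda_i$ vanishes. The sum of the last terms tends to zero by \eqref{rem}, since $k$ is fixed. As $\phi$ has bounded derivatives up to order three, Taylor's formula gives
\[
\|\bar Z_i-z^\phi(t_i,X_i)\|+\|\rho_i/\Delta t_i+H(t_i,X_i)\|\le c_\phi|\pi|^{1/2}.
\]
The Euler scheme converges strongly and has uniformly bounded moments. Hence, for every continuous $\Phi$ of polynomial growth,
\[
\max_i\sup_{t_i\le t\le t_{i+1}}\|\Phi(t_i,X_i)-\Phi(t,\Xc_t)\|+\|\Phi(T,X_N)-\Phi(T,\Xc_T)\|\longrightarrow0 .
\]
We apply this to $g,\phi,z^\phi,\psi$ and $H$. By Step 2, the right side in Proposition \ref{prop} has upper limit at most $C\epsilon$. By \eqref{ref}, so does the squared error between $(\bar Y_i,\bar Z_i)$ and $(Y,Z)$. Thus $\limsup\Ec\le C\epsilon$, and $\epsilon$ is arbitrary.
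\end{proof}

\section{An explicit test case}\label{secex}

We finish with a heat equation on which the exactly trained scheme stalls: only its output bias changes from one date to the next. A related effect in sequential-in-time training, the collapse of tangent spaces, is discussed in \cite{ZCVP}. Here it occurs at the unique global minimizer of each loss.

Assume {\bf (H$\varrho$)}. Fix $b$ with $2\chi(b)\ne\chi(+\infty)+\chi(-\infty)$, and set
\[
\theta(s)=\chi(s+b),\qquad\psi(s)=\tfrac12\big(\theta(s)+\theta(-s)\big).
\]
The function $\psi$ is not constant. Given $m\ge1$ and $N\ge2$, let $n=\lfloor m/N\rfloor+1$ and $d=m+n$. Take $T=1$, $x_0=0$, $\mu=0$, $\sigma=I_d$, and the uniform grid with step $h=1/N$. With $(P_t)$ the heat semigroup, define
\begin{equation}\label{data}
g(x)=\frac1{2m}\sum_{j\le m}\theta(x_j),\qquad S(x)=\frac1{2n}\sum_{j>m}\psi(x_j),\qquad f=\frac{g-P_hg}h+S .
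\end{equation}
Since $\theta$ has three bounded derivatives, $f$ and $g$ are bounded and Lipschitz, uniformly in $m$ and $N$. Since $f$ does not depend on $(y,z)$, the minimization in $\Uc$ does not involve $\Zc$, by \eqref{split}.

\begin{Theorem}[Lower bound]\label{th:low}
Let $\Nc^u$ be the fully connected networks of width $m$, either unconstrained or with a bound $\gamma\ge1$ on some or all layers. Let $\Nc^z$ be arbitrary. For the data \eqref{data}, the minimum in $\Uc$ is attained at each date. When $\hU_i$ is a minimizer for every $i$,
\[
\Ec\ge c_1\min(1,N/m),
\]
whereas
\[
\Dc(\pi)\le\frac{c_2}N,\qquad N\sum_i\eps_i^v\le\min(1,N/m),\qquad \max_i\eta_i^y(k)\le\frac1k\quad(k\ge1).
\]
The constants $c_1,c_2>0$ depend only on $\varrho$, $L$ and $b$.
\end{Theorem}

\begin{Remark}
Let $\Nc^z$ contain all square integrable functions, so that $\eps_i^z=\eta_i^z=0$ and we may take $\delta_i=0$.

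(i) Fix $m$ and let $N\to\infty$. Then $d=m+1$ eventually, $\Dc(\pi)\to0$, $N\sum_i\eps_i^v\le1$ and $\Ec\ge c_1$. So the factor $N$ in \eqref{old} cannot be replaced by $o(N)$ with a constant that is uniform over bounded Lipschitz data, even in dimension two.

(ii) Take one hidden layer, $\gamma=1$, $N$ large and $N\le m\le N^2$. Since $\eta_i^y(\infty)=0$, \eqref{sum2} and Theorem \ref{th:low} show that $\Ec$ is exactly of order $N/m$. For $m=o(N^2)$ this dominates $\Dc(\pi)$, so the remainder in \eqref{sum2} is optimal.

(iii) The dimension grows with $m$ in this example. We do not claim that $m/N\to\infty$ is necessary for a fixed PDE, nor that the dependence on $k$, $\gamma$ and $L$ in Theorem \ref{th:deep} is optimal.
\end{Remark}

\begin{proof}[Proof of Theorem \ref{th:low}]
\emph{Step 1: $\hU_i=g+s_i$ for $1\le i\le N$, with constants $s_i$.}
This holds for $i=N$. If it holds for $i+1$, with $i\ge1$, then
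\[
V_i=(g+s_{i+1}+hS)(X_i),\qquad X_i\sim N(0,t_iI_d),
\]
and $\hU_i$ minimizes $\|V_i-\Uc(X_i)\|^2$. We apply a rank argument of Eckart--Young type in each Wiener chaos. For the link between networks and Hermite tensors, see for instance \cite{GLM}.

Identify the chaos of order $l$ of $X_i$ isometrically with the symmetric tensors in $(\R^d)^{\otimes l}$, so that the normalized Hermite polynomial $H_l(x_j/\sqrt{t_i})$ corresponds to $\mathbf e_j^{\otimes l}$. Let $\theta_l$ be the Hermite coefficients of $\theta(\sqrt{t_i}\,\cdot)$. The function $\psi(\sqrt{t_i}\,\cdot)$ has the same even coefficients, and its odd coefficients vanish. For even $l\ge2$, the component of $V_i$ of order $l$ is therefore
\[
\theta_l\sum_{j=1}^d\lambda_j\mathbf e_j^{\otimes l},\qquad \lambda_j=\frac1{2m}\ \ (j\le m),\qquad\lambda_j=\frac h{2n}\ \ (j>m).
\]
Since $nN>m$, we have $h/(2n)<1/(2m)$.

A network $\Uc$ of width $m$ depends on $x$ only through its projection on the row space $E$ of $\mathcal W_1$, and $\dim E\le m$. Its component of order $l$ thus lies in $E^{\otimes l}$. Let $\Pi$ be the orthogonal projection on $E^\perp$. Applying $\Pi$ to the first tensor factor annihilates this component. The tensors $\mathbf e_j^{\otimes(l-1)}$ are orthonormal. Summing over even $l\ge2$, we obtain
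\begin{equation}\label{rank}
\|V_i-\Uc(X_i)\|^2\ge v\sum_j\lambda_j^2|\Pi\mathbf e_j|^2\ge v\Big(\frac h{2n}\Big)^2n=h^2\Var S(X_i),
\end{equation}
where $v=\Var\psi(W_{t_i}^1)>0$, and we used $\sum_j|\Pi\mathbf e_j|^2=\dim E^\perp\ge n$.

The function $g+s_{i+1}+h\E S(X_i)$ belongs to $\NN_m^1$ and achieves equality in \eqref{rank}. Conversely, equality forces $\Pi\mathbf e_j=0$ for $j\le m$, so that $\Uc$ depends only on $x_1,\dots,x_m$. A minimizer is then the conditional expectation of $V_i$ given these coordinates, which is the function above. The identity holds almost everywhere, hence everywhere by continuity. This completes the induction. At $i=0$ the variable $X_0$ is deterministic, and the output bias gives an exact fit.

\vspace{1mm}\noindent\emph{Step 2: the lower bound.}
By the Feynman--Kac formula, $u(t,x)$ is the sum of a function of $(t,x_1,\dots,x_m)$ and of
\[
\frac1{2n}\sum_{j>m}\Psi(t,x_j),\qquad\Psi(t,\cdot)=\int_0^{1-t}P_s\psi\,ds .
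\]
By Step 1 and the independence of the coordinates, for $i\ge1$,
\[
\|Y_{t_i}-\hU_i(X_i)\|^2\ge\frac1{4n}\Var\Psi(t_i,W_{t_i}^1).
\]
The function $\psi'$ is nonzero, and it is integrable because $\theta$ is bounded and monotone. The Fourier transform of $\partial_x\Psi(t,\cdot)$ is that of $\psi'$ multiplied by $\int_0^{1-t}e^{-s\omega^2/2}ds>0$. So $\Psi(t,\cdot)$ is not constant for $t<1$. The continuous function $t\mapsto\Var\Psi(t,W_t^1)$ therefore has a positive minimum on $[1/3,2/3]$, and this interval contains a grid point. The lower bound follows from
\[
\tfrac12\min(1,N/m)\le1/n\le\min(1,N/m).
\]

\noindent\emph{Step 3: the three upper bounds.}
By Step 1, $\eps_i^v=h^2\Var S(X_i)\le h^2/(4n)$, so $N\sum_i\eps_i^v\le1/(4n)$.

By backward induction, $Y_i^\pi=\big(g+h\sum_{l=0}^{N-i-1}P_{lh}S\big)(X_i)$. This function is an integral of the functions $\chi(\pm x_j+s)$ against a positive measure of mass at most one. Averaging $k$ independent samples from the normalized measure, and multiplying by the mass, gives a random element of $\NN_k^1$ with mean squared error at most $1/k$. Thus $\eta_i^y(k)\le1/k$.

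Finally, $(g,f)$ is a convex combination of the pairs $\big(\theta,(\theta-P_h\theta)/h\big)$ and $(0,\psi)$, each acting on one coordinate. These one-dimensional data are bounded and Lipschitz uniformly in $N$, so each has time discretization error at most $c_2/N$. Both the equation and the exact discrete scheme are linear in $(g,f)$, so $\Dc(\pi)$ is a convex function of $(g,f)$. Hence $\Dc(\pi)\le c_2/N$.
\end{proof}

\end{document}
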